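\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{conjecture}[theorem]{Conjecture}

\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\St}{\mathcal{Z}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Reg}{\mathsf{Reg}_{\mathrm{swap}}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{Resisting Manipulation with a Small State:\\ Near-Optimal Swap Regret from $N\,T^{o(1)}$ Stored Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much must a learner remember to stop a strategic opponent from beating the Stackelberg value? The usual mean-based learners keep one number for each of their $N$ actions, and they can be exploited. The classical learners with optimal swap regret cannot be, but they keep one number for each pair of actions. We show that a quadratic state is unnecessary, even at a near-optimal rate. For every sufficiently large known horizon $T\ge N$, there is a randomized full-information learner that carries $N\,T^{o(1)}$ bits between rounds and has swap regret $\sqrt{NT}\,T^{o(1)}$ with high probability, even if the opponent sees her state. Both bounds are optimal up to the factors $T^{o(1)}$. When each of her actions can be made a best response with margin $\kappa$, she holds the opponent to the Stackelberg utility plus $\sqrt{NT}\,T^{o(1)}/\kappa$ in expectation. The result concerns stored information: we do not bound the time or scratch space of an update.
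\end{abstract}

\section{Introduction}

An \emph{optimizer} and a \emph{learner} with $N$ actions play a bimatrix game for $T$ rounds. Deng, Schneider and Sivan~\cite{DSS19} showed that the optimizer can earn $\Omega(T)$ more than his Stackelberg utility against a mean-based learner in some games, but only $o(T)$ more against a no-swap-regret learner. They explain the first result geometrically. A mean-based learner is summarized by her $N$ cumulative utilities, and the optimizer steers this vector as he would a control system.

The standard remedy enlarges the state to an $N\times N$ table, which records how every action would have done in the rounds when every other action was played. Is a small state the reason that mean-based learners can be exploited? If it is not, must a learner with a small state at least pay for her protection with a slower rate? Up to subpolynomial factors, the answer to both questions is no.

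\paragraph{Our results.}
We model the learner as a finite randomized automaton whose state is visible to the optimizer. She sees the reward of every action after each round, and we count the bits that she carries to the next round. For large $T\ge N$ we construct a learner with
\[
N\cdot 2^{O(\log^{3/4}T)}\ \text{ bits}\qquad\text{and swap regret}\qquad \sqrt{NT}\cdot 2^{O(\log^{3/4}T\,\log\log T)}
\]
with high probability (Theorem~\ref{thm:main}). At any horizon polynomial in $N$, this is $N^{1+o(1)}$ bits. She does not need to know the game. If she has no weakly dominated action, she holds the optimizer to the Stackelberg value at the same rate, up to a factor that depends on the game (Theorem~\ref{thm:stack}).

Neither bound can be improved by a polynomial factor. Swap regret $\widetilde\Omega(\sqrt{NT})$ is unavoidable with unlimited memory~\cite{DDFG24}, and in our model $\Omega(N)$ bits are needed even for small external regret (Theorem~\ref{thm:lower}). So there is no polynomial tradeoff between state size and swap regret. Our update rule comes from the minimax theorem, and we make no claim that it can be computed quickly or in small space.

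The proof reduces the problem to one about scoring rules. We need a small set of reports about a Markov chain $Q$, each with a score linear in $Q$, such that every nearly optimal report reveals a nearly stationary distribution of $Q$. Short spectral descriptions of $Q$ exist, but they are useful only when the rows are weighted by something close to the unknown stationary distribution. A report therefore describes a sequence of weightings, each computed from a description made under the previous one. The difficulty is that a reporter may distort an early description in order to score better on a later one. Making the later scores polynomially smaller would prevent this, but would ruin the rate. We instead show that a description can be carried over to new weights, losing only about as much as those weights were in error. Later scores are then small without being scaled down much.

\paragraph{Comparison to prior work.}
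The reductions of Stoltz and Lugosi~\cite{SL05}, Blum and Mansour~\cite{BM07} and Ito~\cite{Ito20} give swap regret $O(\sqrt{NT\log N})$ and maintain on the order of $N^2$ weights. The closest results with a small state are those of Dagan, Daskalakis, Fishelson and Golowich~\cite{DDFG24} and of Peng and Rubinstein~\cite{PR24}. Their learners reach swap regret $\eps T$ with $O(N/\eps)$ stored numbers, but use a horizon exponential in $1/\eps$. Their regret is thus below $T$ by only about a logarithmic factor. All these algorithms have efficient updates, which we do not provide. We know of no earlier learner that combines a near-optimal rate with an almost-linear state.

\paragraph{Other related work.}
Mean-based learners were introduced by Braverman et al.~\cite{BMSW18}. Mansour et al.~\cite{MMSS22} showed that no-swap-regret is necessary for protection in all games. Later work studies the learner's choice of algorithm~\cite{ACS24}, the hardness of the optimizer's problem~\cite{ADR25}, and protection on convex action sets~\cite{AFFLS26}. Memory bounds for external regret appear in~\cite{SWXZ22,PZ23,PR23}. The lower bound of~\cite{PR23} also charges only for what is stored between rounds.

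Several of our tools are borrowed. The passage from scores to learners is in the spirit of Blackwell~\cite{Bla56}, and the scoring problem is one of property elicitation~\cite{LPS08}. Our notion of approximation is the directed spectral approximation of Cohen et al.~\cite{CKP17}, and finding a stationary distribution by successive rescalings is an idea from~\cite{CKP16}. Lemma~\ref{lem:compare} is a discrete inequality of Picone type. The appendix uses Schoenberg's classical method of building positive semidefinite kernels.

\section{Model and Preliminaries}

\subsection{Games and equilibria}

The optimizer has a finite action set $\mathcal A$ and the learner has action set $[N]$, where $N\ge2$. Their utilities $u_O$ and $u_L$ take values in $[-1,1]$. The \emph{Stackelberg value} $V$ is the maximum of $u_O(\alpha,b)$ over mixed actions $\alpha\in\Delta(\mathcal A)$ and best responses $b$ to $\alpha$.

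The game has \emph{margin} $\kappa>0$ if for each $b$ there is $\alpha_b\in\Delta(\mathcal A)$ with $u_L(\alpha_b,b)\ge u_L(\alpha_b,b')+\kappa$ for all $b'\ne b$. Some positive margin exists exactly when the learner has no weakly dominated action, which is the standing assumption of~\cite{DSS19}.

\subsection{Swap regret and finite-state learning}

\begin{definition}[Finite-State Learner]
A finite-state learner has a finite set $\St$ of states, an initial state $z_1$, a distribution $p_z\in\Delta([N])$ for each state $z$, and a distribution $\mu(z,r)$ on $\St$ for each state $z$ and each $r\in[-1,1]^N$. She uses $\log_2|\St|$ bits.
\end{definition}

In round $t$, an adversary who sees $z_t$ and the whole past chooses a reward vector $r_t\in[-1,1]^N$. The learner draws her action $i_t$ from $p_{z_t}$ and her next state from $\mu(z_t,r_t)$. She has no clock and no stored randomness outside her state. In a game, $r_t=u_L(a^t,\cdot)$, where $a^t$ is the optimizer's action. Her \emph{swap regret} is
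\[
\Reg=\max_{\pi:[N]\to[N]}\ \sum_{t=1}^T\big(r_t(\pi(i_t))-r_t(i_t)\big).
\]
Restricting $\pi$ to constant maps gives the \emph{external regret}.

Throughout, $T\ge N$ and $T$ exceeds a sufficiently large absolute constant. The notation $O(\cdot)$ hides absolute constants, and $\lesssim$ hides factors $(\log T)^{O(1)}$. The letter $Q$ denotes an $N\times N$ row-stochastic matrix, and $vQ$ is the usual product with a row vector. All other products, quotients and functions of vectors and matrices are entrywise, and $\ip{\cdot,\cdot}$ is the entrywise inner product.

\section{Playing against finite-state learners}

\subsection{Holding the optimizer to the Stackelberg value}

\begin{theorem}\label{thm:main}
For all sufficiently large $T$ and all $2\le N\le T$, there is a finite-state learner with $N\cdot2^{O(\log^{3/4}T)}$ bits such that against every adversary, with probability at least $1-1/T$,
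\[
\Reg\le\sqrt{NT}\cdot2^{O(\log^{3/4}T\,\log\log T)}.
\]
\end{theorem}

Before proving this, we give its consequence for games and a matching bound on the state.

\begin{theorem}\label{thm:stack}
In a game with margin $\kappa$, every adaptive optimizer facing the learner of Theorem~\ref{thm:main} has expected utility at most $VT+\sqrt{NT}\,T^{o(1)}/\kappa$.
\end{theorem}
\begin{proof}
We use a known quantitative form of the argument of~\cite{DSS19}; see~\cite{LC25}. Write $\Reg=\sum_bR_b$, where $R_b\ge0$ is the best gain from replacing $b$. Suppose $b$ is played in $T_b>0$ rounds, in which the optimizer earns $U_b$ in total. To his play in these rounds add $\alpha_b$ with weight $R_b/\kappa$. Then $b$ is a best response to the resulting mixture, so $U_b-R_b/\kappa\le V(T_b+R_b/\kappa)$. Summing over $b$ bounds his utility by $VT+2\Reg/\kappa$. Now take expectations, noting that $\Reg\le2T$ always.
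\end{proof}

\subsection{A linear state is necessary}

The following counting argument is similar to those of~\cite{PZ23,PR23}.

\begin{theorem}\label{thm:lower}
A finite-state learner whose expected external regret is at most $\gamma T$ against every adversary uses at least $(N-1)\log_2\frac1{2\gamma}$ bits.
\end{theorem}
\begin{proof}
Let $\Sigma=\Delta([N])$, fix $p\in\Sigma$, and let $r_t=\operatorname{sign}(p-p_{z_t})$. The expected regret is at least $T\min_z\|p-p_z\|_1$. So the sets $p_z+\frac\gamma2(\Sigma-\Sigma)$ cover $\Sigma$. The difference body $\Sigma-\Sigma$ has at most $4^{N-1}$ times the volume of $\Sigma$~\cite{RS57}. Hence $|\St|(2\gamma)^{N-1}\ge1$.
\end{proof}

\subsection{From scores to learners}

Let $\eps=\sqrt{N/T}$. We will give each state a score $\ip{S_z,Q}$. Whenever $p_z$ is far from stationary for $Q$, some other state will score noticeably better, even after a penalty for the size of the move.

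\begin{theorem}\label{thm:scores}
There are a set $\St$ with $\log|\St|\le N\cdot2^{O(\log^{3/4}T)}$, positive numbers $R,1/\sigma\le2^{O(\log^{3/4}T\log\log T)}$, distributions $p_z$, and matrices $S_z$ with $\|S_z\|_\infty\le1/(2\sigma)$, such that the following holds. For every $z$ and $Q$ there is $z'$ for which $\Delta=S_{z'}-S_z$ satisfies
\begin{equation}\label{eq:score}
\|p_zQ-p_z\|_1\le R\big(\eps+\eps^{-1}\ip{\Delta-\sigma\Delta^2,Q}\big).
\end{equation}
\end{theorem}

Section~\ref{sec:geom} proves this theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Round the rewards to multiples of $1/T$, which changes the regret by $O(1)$. Fix $z$ and $r$. Inequality~\eqref{eq:score} remains true with $\ip{p_zQ-p_z,r}$ on the left, and then both sides are affine in $Q$. By the minimax theorem, some distribution $\mu(z,r)$ of $z'$ satisfies this inequality in expectation for all $Q$ at once. This defines the learner, with any initial state.

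Let $\Delta_t=S_{z_{t+1}}-S_{z_t}$, and let $Y_t$ be the expectation of $\Delta_t-\sigma\Delta_t^2$ given the past and $r_t$. We have $\|\sigma\Delta_t\|_\infty\le1$, and $e^{-a}\le1-a+a^2$ for $|a|\le1$. So each entry of $\exp(\sigma\sum_{s\le t}(Y_s-\Delta_s))$ is a supermartingale. The $\Delta_t$ telescope. By Markov's inequality, with probability at least $1-1/(2T)$ every entry of $\sum_tY_t$ is at most $(1+\ln(2TN^2))/\sigma$. On this event, for all $Q$,
\[
\sum_t\ip{p_{z_t}Q-p_{z_t},r_t}\le R\eps T+R\eps^{-1}N\cdot O(\log T)/\sigma=\sqrt{NT}\cdot R\big(1+O(\log T)/\sigma\big).
\]
Take $Q$ to be the matrix of a map $\pi$. By Azuma's inequality and a union bound over the $N^N$ maps, passing from $p_{z_t}$ to the sampled actions adds $O(\sqrt{NT\log T})$, except with probability $1/(2T)$.
\end{proof}

\section{The geometry of a small state}\label{sec:geom}

We fix the parameters
\[
q=\lceil(2\log_2T)^{1/4}\rceil,\qquad \delta=2^{-q},\qquad K=2^{q^3},\qquad n=\lceil\log_2\sqrt{NT}\rceil .
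\]
Note that $\eps/2<N2^{-n}\le\eps$ and $n\le q^4$.

\subsection{Flows and their models}

A \emph{flow} is a nonnegative $N\times N$ matrix whose diagonal is ignored. Write $v*F$ for $F$ with row $i$ multiplied by $v_i$. Let $(\nabla y)_{ij}=y_j-y_i$, $\En_F(y)=\ip{(\nabla y)^2,F}$ and $\Lap_Qv=vQ-v$. Then $\ip{\Lap_Qv,y}=\ip{\nabla y,v*Q}$.

\begin{definition}
A \emph{test} is a pair of matrices $(G,D)$ of the form
\[
G_{ij}=\ip{x_i,\,y_j-y_i},\qquad D_{ij}=|x_i-x_j|^2+|y_i-y_j|^2,
\]
where the $x_i$ and $y_i$ lie in a Euclidean space. A flow $P^*$ is a \emph{$\theta$-approximation} of $F$ if $\ip{G,F-P^*}\le\theta\ip{D,F}$ for all tests. The \emph{error} of a flow $P$ as a model of $F$ is
\[
\err_\theta(F,P)=\min\{H(P^*,P):P^*\text{ is a $\theta$-approximation of }F\},
\]
where $H(P^*,P)=\sum_{i\ne j}\big(\sqrt{P^*_{ij}}-\sqrt{P_{ij}}\big)^2$.
\end{definition}

Tests form a convex cone (take direct sums), which is closed under $G\mapsto-G$. The error is nonincreasing in $\theta$ and lower semicontinuous. It is subadditive in $(F,P)$ because $H$ is.

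We need two lemmas about models, both proved in the appendix. The first says that a model survives a smooth reweighting of the rows. Its constants do not depend on how small the weights are.

\begin{lemma}[Reweighting]\label{lem:reweight}
There is an absolute constant $C_0\ge8$ such that for all flows $F,P$, all $g\in[0,5]^N$ and all $0<\theta\le1/C_0$,
\[
\err_{C_0\theta}(g*F,\,g*P)=O\big(\err_\theta(F,P)+\En_F(\sqrt g)\big).
\]
\end{lemma}

The second says that a short report can reduce the error by a factor of about $\delta$. No report can score much more than the error that it corrects.

\begin{lemma}[Refinement]\label{lem:refine}
Let $1/T\le\theta\le K^{-2}$ and $B=1/(\delta\theta)$. For each $v\in(0,1]^N$ and each flow $P$ there is a menu of pairs $(S,P^S)$, where $S$ is a matrix with $\|S\|_\infty\le7B$ and $P^S$ is a flow. The menu has an item with $S=0$, and the logarithm of its size is $\lesssim NB^2$. For any $Q$ and any item, let $E=\err_\theta(v*Q,P)$, and let $u=\max_{S'}\ip{S'-S,Q}$ be the item's \emph{shortfall} from the best item. Then
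\begin{enumerate}
\item[(i)] $\ip{S,Q}\lesssim E+1/T$;
\item[(ii)] $\err_{2C_0\theta}(v*Q,P^S)\lesssim u+\delta E+1/T$;
\item[(iii)] $\ip{S^2,Q}\lesssim B^3(u+E+1/T)$.
\end{enumerate}
\end{lemma}

\subsection{Ladders of weights}

The stationary distribution of $Q$ can be very sensitive to $Q$. We work with a more stable object. Add mass $2^{-k}$ at every vertex in every step of the chain, and discard whatever exceeds $1$ at a vertex. The steady state is $\one$ for $k=0$, and it is nearly stationary for large $k$. A ladder is a guess at all these steady states.

\begin{definition}
A \emph{ladder} is a sequence of vectors $m=(m_0,\dots,m_n)$, its \emph{rungs}, with $m_0=\one$ and $m_k/2\le m_{k+1}\le m_k$. A vector $y$ is \emph{admissible} for $m_k$ if $y_i\le0$ whenever $m_k(i)=1$. The \emph{defect} of rung $k$ is
\[
d_k(m,Q)=\max\big\{\ip{\Lap_Qm_k+2^{-k}\one,\,y}-\En_{m_k*Q}(y):\ y\text{ admissible},\ \|y\|_\infty\le1\big\}.
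\]
For a list of models $P=(P_0,\dots,P_n)$ and weights $w_k=2^{-k/q}$, let
\[
d(m,Q)=\sum_kw_k\,d_k(m,Q),\qquad e_\theta(m,P,Q)=\sum_kw_k\err_\theta(m_k*Q,P_k).
\]
\end{definition}

Defects are nonnegative. Applying the definition to $y/a$ shows that for admissible $y$ and positive $a\ge\|y\|_\infty$,
\begin{equation}\label{eq:scale}
\ip{\Lap_Qm_k+2^{-k}\one,\,y}\le a\,d_k(m,Q)+\En_{m_k*Q}(y)/a .
\end{equation}

\begin{lemma}\label{lem:bottom}
The distribution $p=m_n/\|m_n\|_1$ satisfies $\|pQ-p\|_1\le4\eps+4d_n(m,Q)/\eps$.
\end{lemma}
\begin{proof}
If no entry of $m_n$ equals $1$, then $y=\one$ gives $d_n\ge\eps/2$, and the bound is trivial. Otherwise $\|m_n\|_1\ge1$. For $r\in[-1,1]^N$, apply~\eqref{eq:scale} with $y=r-\one$ and $a=2/\eps$. This gives $\ip{\Lap_Qm_n,r}\le2d_n/\eps+2\eps\|m_n\|_1+2\eps$. Divide by $\|m_n\|_1$.
\end{proof}

The next inequality will show that ratios of rungs with small defects are smooth.

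\begin{lemma}\label{lem:compare}
Let $v,v'$ be positive vectors with $f=v'/v\ge2^{-n}$. Let $\bar f$ be $f$ clipped to a closed interval $J$ with $1\in J\subseteq[0,5]$. Let $b\ge b'\ge0$, with $b=b'$ unless $J\subseteq[1,5]$. Then the quantity
\[
\I=\ip{\Lap_Qv'+b'\one,\,-\ln\bar f}+\ip{\Lap_Qv+b\one,\,\bar f-\one}
\]
satisfies $\En_{v*Q}(\sqrt{\bar f})\le\I$, $\ \En_{v*Q}(\bar f)\le20\,\I$ and $\ \En_{v'*Q}(\ln\bar f)\le(n+4)\,\I$.
\end{lemma}
\begin{proof}
The hypothesis gives $b'\ln\bar f\le b(\bar f-\one)$. So $\I\ge\sum_{ij}v_iQ_{ij}I_{ij}$, where, with $t=\ln(\bar f_j/\bar f_i)$,
\[
I_{ij}=\bar f_j-\bar f_i-f_it=\bar f_i(e^t-1-t)+|\bar f_i-f_i|\,|t| .
\]
The last equality holds because $\bar f_i$ is an endpoint of $J$ whenever $\bar f_i\ne f_i$. The first claim follows from $e^t-1-t\ge(e^{t/2}-1)^2$. The second follows from the first, since $\bar f\le5$. The third follows from $e^t-1-t\ge t^2/(2+|t|)$ and $|t|\le n+2$.
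\end{proof}

\begin{lemma}[Decomposition]\label{lem:decomp}
Let $m,m'$ be ladders and let $k\le n$. There are $g_0,\dots,g_k\in[0,5]^N$ with $m'_k=\sum_jg_jm_j$ such that for every $Q$,
\[
\sum_{j\le k}\En_{m_j*Q}(\sqrt{g_j})\lesssim d_k(m',Q)+\sum_{j\le k}d_j(m,Q).
\]
If $m'_k\le2m_h$ for some $h\le k$, then $g_j=0$ for all $j<h$.
\end{lemma}
\begin{proof}
Let $f_j=m'_k/m_j$, so that $f_0\le1$ and $f_j\le f_{j+1}\le2f_j$. Let $\bar f_j$ be $f_j$ clipped to $[1,5]$ if $j<k$, and to $[0,5]$ if $j=k$. Apply Lemma~\ref{lem:compare} with $v=m_j$, $v'=m'_k$, $b=2^{-j}$ and $b'=2^{-k}$. The vector $-\ln\bar f_j$ is admissible for $m'_k$, and $\bar f_j-\one$ is admissible for $m_j$. Using~\eqref{eq:scale} with $a=4(n+4)$ and with $a=80$ gives $\I\le4(n+4)d_k(m',Q)+80d_j(m,Q)+\I/2$. Hence
\begin{equation}\label{eq:smooth}
\En_{m_j*Q}\big(\sqrt{\bar f_j}\big)\lesssim d_k(m',Q)+d_j(m,Q).
\end{equation}

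Let $t_j=4-2j/n$. For $j\le k$ define an angle $\varphi_j$ in each coordinate: it is $0$ if $f_j\le t_j$, it is $\pi/2$ if $f_j\ge t_{j-1}$, and it is linear in $f_j$ in between. Put $\varphi_{k+1}=\pi/2$. Then $\varphi_0=0$, and $\varphi_j>0$ implies $\varphi_{j+1}=\pi/2$. Therefore
\[
g_j:=f_j\cos^2\varphi_j\,\sin^2\varphi_{j+1}=f_j(\sin^2\varphi_{j+1}-\sin^2\varphi_j),
\]
and $\sum_jg_jm_j$ telescopes to $m'_k$.

Wherever $g_j\ne0$ we have $f_j\le5$, and for $j<k$ also $f_j\ge f_{j+1}/2\ge1$. So $\sqrt{g_j}=\sqrt{\bar f_j}\cos\varphi_j\sin\varphi_{j+1}$. This is an $O(n)$-Lipschitz function of $\sqrt{\bar f_j}$ and, for $j<k$, of $\sqrt{\bar f_{j+1}}$. The energy bound follows from~\eqref{eq:smooth} and $m_j\le2m_{j+1}$. Finally, $m'_k\le2m_h$ forces $\varphi_j=0$ for all $j\le h$, which gives the last claim.
\end{proof}

Since $w_k$ decreases, nonnegative numbers $a_j$ satisfy
\begin{equation}\label{eq:weights}
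\sum_kw_k\sum_{j\le k}a_j\le(n+1)\sum_jw_ja_j .
\end{equation}

\begin{lemma}[Transfer]\label{lem:transfer}
From ladders $m,m'$ and models $P$ one can construct models $P'$ such that for all $Q$ and $0<\theta\le1/C_0$,
\[
e_{C_0\theta}(m',P',Q)\lesssim e_\theta(m,P,Q)+d(m,Q)+d(m',Q).
\]
\end{lemma}
\begin{proof}
Let $P'_k=\sum_jg_j*P_j$, with the $g_j$ of Lemma~\ref{lem:decomp} for rung $k$. Apply subadditivity of the error, Lemma~\ref{lem:reweight}, Lemma~\ref{lem:decomp} and~\eqref{eq:weights}.
\end{proof}

Good models of a poor ladder also yield a better ladder. The new ladder need not have smaller defects. It moves them $q^3$ rungs down, where they have less weight.

\begin{lemma}[Improvement]\label{lem:improve}
Let $0<\theta\le K^{-2}$. From a ladder $m$ and models $P$ one can construct a ladder $m'$ such that for all $Q$,
\[
d(m',Q)\lesssim \Phi(Q):=e_\theta(m,P,Q)+\delta^q\,d(m,Q).
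\]
\end{lemma}
\begin{proof}
Let $\bar Q$ minimize $\Phi$. For each $k$, put $h=\max(k-q^3,0)$ and define a monotone map on $[0,1]^N$ by
\[
\Psi_k(v)=\big(v\bar Q+2^{-k}\one\big)\ \text{ clipped to }\ \big[\,m_h/(2K),\ \min(\one,2m_h)\,\big].
\]
Let $m'_k$ be its largest fixed point. By Tarski's theorem, this is also the largest $v$ with $v\le\Psi_k(v)$. We have $m'_0=\one$, $\Psi_{k+1}\le\Psi_k$ and $\Psi_{k+1}(v/2)\ge\Psi_k(v)/2$. So $m'$ is a ladder.

\medskip\noindent\textbf{Step 1 (The defect under $\bar Q$).}
Let $\nu=\Lap_{\bar Q}m'_k+2^{-k}\one$. It is positive only where $m'_k$ meets its upper bound, and negative only where $m'_k$ meets its lower bound. Let $\nu^+$ be the total of its positive entries at coordinates with $m'_k(i)<1$, and let $\nu^-$ be the total magnitude of its negative entries. Then $d_k(m',\bar Q)\le\nu^++\nu^-$. For $k<q^3$ both vanish, since the upper bound is $\one$ and the lower bound is below $2^{-k}$. Now let $k\ge q^3$.

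Apply Lemma~\ref{lem:compare} with $v=m_h$, $v'=m'_k$, $b=2^{-h}$, $b'=2^{-k}$ and $J=[1,2]$. The first term of $\I$ is at most $-\nu^+\ln2$. By~\eqref{eq:scale}, the second is at most $80d_h(m,\bar Q)+\I/4$. Since $\I\ge0$, we get $\nu^+=O(d_h(m,\bar Q))$.

Apply it again with $v=m_h/K$, $v'=m'_k$, $b=b'=2^{-k}$ and $J=[1/2,1]$. The first term of $\I$ is $-\nu^-\ln2$. The second is $K^{-1}\ip{\Lap_{\bar Q}m_h+2^{-h}\one,\bar f-\one}$, which is at most $80d_h(m,\bar Q)/K+\I/4$. So $\nu^-=O(d_h(m,\bar Q))$ as well. Since $w_k=\delta^qw_h$,
\begin{equation}\label{eq:shift}
d(m',\bar Q)=O\big(\delta^qd(m,\bar Q)\big)=O(\Phi(\bar Q)).
\end{equation}

\noindent\textbf{Step 2 (The defect under $Q$).}
Fix $k$ and take the $g_j$ of Lemma~\ref{lem:decomp}. Only indices $j\ge h$ occur, and they satisfy $m_j\le2Km'_k$. Let $F_j=m_j*Q$ and $\bar F_j=m_j*\bar Q$. Let $P_j^*$ and $\bar P_j^*$ be their $\theta$-approximations closest to $P_j$. Then
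\[
H_j:=H(P^*_j,\bar P^*_j)\le2\err_\theta(F_j,P_j)+2\err_\theta(\bar F_j,P_j).
\]

Let $y$ be admissible for $m'_k$ with $\|y\|_\infty\le1$, and put $\phi_c=\nabla y-c(\nabla y)^2$. For $0\le c\le1$, the identity
\[
g_j*\phi_c=\big(g_j(\one+2cy)\big)*\nabla y-c\,g_j*\nabla(y^2)
\]
exhibits $g_j*\phi_c$ as the matrix $G$ of a test with $D=O((\nabla g_j)^2+(\nabla y)^2)$. Also, for $|t|\le2$ and $p,\bar p\ge0$, expanding $\sqrt{\bar p}$ around $\sqrt p$ gives
\[
(t-t^2/2)\,p\le(t-t^2/4)\,\bar p+12(\sqrt p-\sqrt{\bar p})^2 .
\]
We use a test to pass from $F_j$ to $P_j^*$, this inequality to pass to $\bar P_j^*$, and a test to pass to $\bar F_j$. The result is
\[
\ip{\phi_{1/2},g_j*F_j}\le\ip{\phi_{1/4},g_j*\bar F_j}+O(H_j)+O(\theta)\big(\En_{F_j+\bar F_j}(\sqrt{g_j})+\En_{F_j+\bar F_j}(y)\big).
\]
Sum over $j$. The terms in $\En(y)$ total at most $O(\theta nK)\big(\En_{m'_k*Q}(y)+\En_{m'_k*\bar Q}(y)\big)$, and $O(\theta nK)\le1/8$. Add $2^{-k}\sum_iy_i$ to both sides and use~\eqref{eq:scale} for $\bar Q$ with $a=8$. This gives
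\[
d_k(m',Q)\le8d_k(m',\bar Q)+\sum_{j\le k}O\big(H_j+\theta\,\En_{F_j+\bar F_j}(\sqrt{g_j})\big).
\]
Bound the energies by Lemma~\ref{lem:decomp}, applied to both $Q$ and $\bar Q$, and sum with weights $w_k$. By~\eqref{eq:weights}, \eqref{eq:shift} and $\theta\le\delta^q$,
\[
d(m',Q)\lesssim\Phi(Q)+\Phi(\bar Q)+\theta\,d(m',Q).
\]
Since $\theta\le K^{-2}$, the last term can be absorbed on the left. Finally, $\Phi(\bar Q)\le\Phi(Q)$.
\end{proof}

\subsection{The states and their scores}

We use two ladders. The \emph{active} ladder stays fixed while its models are refined. The \emph{reserve} ladder follows the improved weights that those models suggest. Reports about the reserve ladder count for less, so it does not pay to distort the active models for their sake.

\begin{proof}[Proof of Theorem~\ref{thm:scores}]
Start with active and reserve ladders $m,m'$ whose rungs all equal $\one$, and with models $P,P'$ that are all zero. Perform $\Lambda=q^3$ steps, grouped into $q^2$ epochs of $q$ steps each. These steps decode a single state; they are not rounds of the game. Let $\theta_l=K^{-2}(2C_0^2)^{l-\Lambda}$. Step $l=0,\dots,\Lambda-1$ is as follows.
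\begin{enumerate}
\item For each rung of each ladder, choose an item from the menu of Lemma~\ref{lem:refine} with $\theta=\theta_l$, and replace the model of that rung by $P^S$. If the chosen matrices are $S_k$ for the active ladder and $S'_k$ for the reserve, let $S^{(l)}=\sum_kw_k(S_k+\delta^2S'_k)$.
\item Apply Lemma~\ref{lem:improve}, with $\theta=2C_0\theta_l$, to the active ladder and its new models. Make the result the new reserve ladder, and carry the reserve models over to it by Lemma~\ref{lem:transfer}.
\item If the step ends an epoch, overwrite the active ladder and models with the reserve ones.
\end{enumerate}
A state $z$ is a list of all the choices. Let $p_z$ be the normalized last rung of the final active ladder. With $B=1/(\delta\theta_0)=2^{O(q^3)}$ we have $\log|\St|\lesssim NB^2$, as required. We set $S_z=\sum_l\lambda_lS^{(l)}$, with weights $\lambda_l\le1$ chosen below.

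\medskip\noindent\textbf{Step 1 (A potential).}
Fix $z$ and $Q$. Just before step $l$, let $e,e'$ be the values of $e_{\theta_l}$ for the active and reserve ladders, and let $d,d'$ be their defects. With $j=l\bmod q$, define
\[
W_l=e+\delta^2e'+\delta d'+\delta^jd,
\]
and define $W_\Lambda$ in the same way at the end. Initially each error and defect of a rung is at most $2N$, so $W_0\lesssim N$.

Let $u$ and $u'$ be the $w_k$-weighted sums of the active and reserve shortfalls in step $l$. Then $u_l=u+\delta^2u'$ is the amount by which the best choices in that step would raise $\ip{S^{(l)},Q}$. Mark values after the first two parts of the step by a plus sign. Lemmas~\ref{lem:refine}(ii), \ref{lem:improve} and~\ref{lem:transfer} give
\[
e_+\lesssim u+\delta e+\tfrac1T,\qquad d'_+\lesssim u+\delta e+\delta^qd+\tfrac1T,\qquad e'_+\lesssim u'+\delta e'+d'+d'_++\tfrac1T .
\]
Since $j+1\le q$, it follows that $e_++\delta^2e'_++\delta d'_++\delta^{j+1}d\lesssim u_l+\delta W_l+1/T$. The overwrite at the end of an epoch multiplies this quantity by at most $2\delta^{-2}$. Let $c_l=\delta^{-2}$ if step $l$ ends an epoch, and $c_l=1$ otherwise. Using also Lemma~\ref{lem:refine}(i), there is $\ell=(\log T)^{O(1)}\ge1$, independent of $z$ and $Q$, with
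\begin{equation}\label{eq:rec}
W_{l+1}\le\ell c_l\,(u_l+\delta W_l+1/T),\qquad \ip{S^{(l)},Q}\le\ell\,(W_l+1/T).
\end{equation}
Choose $\lambda_0=1$ and $\lambda_{l+1}=\lambda_l/(2\Lambda\ell^2c_l)$. Then $1/\lambda_\Lambda=(2\Lambda\ell^2)^{q^3}\delta^{-2q^2}=2^{O(q^3\log q)}$.

\medskip\noindent\textbf{Step 2 (Finding a better state).}
Let $z^l$ be the state that agrees with $z$ before step $l$, makes the best choices for $Q$ in step $l$, and chooses $S=0$ afterwards. For $0\le j\le\Lambda$ let $X_j=\sum_{l=j}^\Lambda\lambda_lW_l$, and for $j<\Lambda$ let
\[
\Gamma_j=\frac{\Lambda\ell}T+\max\Big(0,\ \max_{l\ge j}\ip{S_{z^l}-S_z,Q}\Big).
\]
Moving to $z^l$ gains $\lambda_lu_l$ and forfeits the later scores. So the second inequality in~\eqref{eq:rec} gives
\begin{equation}\label{eq:gap}
\lambda_lu_l+1/T\le\Gamma_j+\ell X_{j+1}\qquad(l\ge j).
\end{equation}
The first inequality then gives $2\Lambda\ell\,\lambda_{l+1}W_{l+1}\le\Gamma_j+\ell X_{j+1}+\delta\lambda_lW_l$. Summing over $l\ge j$ and rearranging,
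\[
X_{j+1}\le\Gamma_j+\delta X_j .
\]

Suppose first that $\Gamma_j<\delta X_j$ for all $j$. Then $X_{j+1}\le2\delta X_j$ for all $j$, and so $X_0\le2W_0$. Since $(2\delta)^\Lambda\le2^{-q^4/2}\le1/T$, we get $X_\Lambda\lesssim N/T$. In this case take $z'=z$.

Otherwise fix $j$ with $\Gamma_j\ge\delta X_j$. Then $X_\Lambda\le X_{j+1}\le2\Gamma_j$. Let $z'$ be the best of $z$ and the states $z^l$ with $l\ge j$. Then $\Delta=S_{z'}-S_z$ has $\ip{\Delta,Q}=\Gamma_j-\Lambda\ell/T$. Moreover, $\Delta$ is a signed combination of $O(n\Lambda)$ menu matrices from steps $l\ge j$, with coefficients at most $1$. By Cauchy--Schwarz, Lemma~\ref{lem:refine}(iii) and~\eqref{eq:gap},
\[
\ip{\Delta^2,Q}\lesssim B^3\sum_{l=j}^{\Lambda-1}\lambda_l(u_l+W_l+1/T)\lesssim B^3(\Gamma_j+X_j)\lesssim B^3\Gamma_j/\delta .
\]
Choose $1/\sigma=B^3\delta^{-1}(\log T)^{O(1)}$ so that $\sigma\ip{\Delta^2,Q}\le\Gamma_j/2$. Since $\|S_z\|_\infty\lesssim B$, we can also ensure $\|S_z\|_\infty\le1/(2\sigma)$. Now $X_\Lambda\le4\ip{\Delta-\sigma\Delta^2,Q}+4\Lambda\ell/T$. If this inner product is negative, take $z'=z$ instead.

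\medskip\noindent\textbf{Step 3 (Conclusion).}
In both cases $X_\Lambda\lesssim\ip{\Delta-\sigma\Delta^2,Q}+\eps^2$, with a nonnegative inner product. The final active ladder has $d_n\le2^{n/q}W_\Lambda\le2^{q^3}X_\Lambda/\lambda_\Lambda$. Lemma~\ref{lem:bottom} now gives~\eqref{eq:score} with $R=2^{O(q^3\log q)}$.
\end{proof}

The theorem shows that a learner has room for all the information she needs. It leaves open whether she can maintain that information efficiently.

\begin{conjecture}
There is a learner with swap regret $\sqrt{NT}\,(\log T)^{O(1)}$ that runs in polynomial time per round and uses $N(\log T)^{O(1)}$ bits in total, including scratch space.
\end{conjecture}

\appendix
\section*{Appendix}

\subsection*{Facts about tests}

For a test $(G,D)$, let $A=(G-G^\top)/2$. The symmetric part of $G$ is $(G-A)_{ij}=-\frac12\ip{x_i-x_j,y_i-y_j}$, so $|G-A|\le D/4$.

Call $P$ a \emph{$(\theta,\xi)$-approximation} of $F$ if $\ip{G,F-P}\le\theta\ip{D,F}+\xi\|D\|_\infty$ for all tests. Call a matrix $Z$ \emph{Euclidean} if $Z_{ij}=|z_i-z_j|^2$ for some vectors $z_i$.

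\medskip\noindent\textbf{Fact 1.}
A Euclidean matrix can be written as $Z_{ij}=(|z_j|^2-|z_i|^2)-2\ip{z_i,z_j-z_i}$. Any gradient is the $G$ of a test with arbitrarily small $D$: take $x$ constant and large. So $\pm Z$ is the $G$ of a test with $D$ arbitrarily close to $4Z$. If $\theta\le1/8$ and $P$ is a $(\theta,\xi)$-approximation of $F$, it follows that
\begin{equation}\label{eq:euclid}
|\ip{Z,F-P}|\le\tfrac12\ip{Z,F}+4\xi\|Z\|_\infty .
\end{equation}
In particular, a $\theta$-approximation of $F$ has at most twice the total mass of $F$.

\medskip\noindent\textbf{Fact 2.}
By a \emph{kernel} we mean a Gram matrix of complex unit vectors. Mixtures and entrywise products of kernels are kernels. For $\theta>0$, the matrices
\[
\Gamma=\frac1{1+\theta D/2-2\mathrm i\theta A}\qquad\text{and}\qquad\frac1{1+\theta Z}\quad(Z\text{ Euclidean})
\]
are kernels. To see this, put $z_i=x_i+\mathrm iy_i$ and $c_i=\ip{x_i,y_i}$. Then
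\[
-D_{ij}/2+2\mathrm iA_{ij}=z_i^*z_j-|z_i|^2/2-|z_j|^2/2+\mathrm i(c_j-c_i).
\]
So with $W=\theta(D/2-2\mathrm iA)$, the matrix $e^{-tW}$ is a kernel for all $t\ge0$, and $\Gamma=\int_0^\infty e^{-t}e^{-tW}dt$. The second matrix is the case $y=0$. Moreover,
\[
1-\operatorname{Re}\Gamma=\frac{\operatorname{Re}W+|W|^2}{|1+W|^2}=\Theta\big(\min(1,\theta D+\theta^2A^2)\big).
\]
This is half the squared distance between the unit vectors of $\Gamma$.

\medskip\noindent\textbf{Fact 3 (Lopsided minimax theorem~\cite{AE84}).}
Let $\psi(a,b)$ be convex and continuous in $a$ on a closed convex subset of a Euclidean space, and concave in $b$ on a convex set. If $\psi(\cdot,b_0)$ has compact sublevel sets for some $b_0$, then $\min_a\sup_b\psi=\sup_b\inf_a\psi$. In both uses below, $b$ is a test and $b_0$ is the zero test.

\subsection*{Proof of Lemma~\ref{lem:reweight}}

\begin{proof}
We prove that if $P$ is a $(\theta,\xi)$-approximation of $F$, with $\theta\le1/C_0$, then
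\begin{equation}\label{eq:strong}
\err_{C_0\theta}(g*F,g*P)=O\big(\En_F(\sqrt g)+\xi/\theta\big).
\end{equation}
The lemma follows by applying this with $\xi=0$ to the approximation $P^*$ closest to the model. Indeed, $\sqrt H$ is a metric and $H(g*P^*,g*P)\le5H(P^*,P)$.

By Fact 3, the left side of~\eqref{eq:strong} is the supremum over tests of
\[
\inf_{P^*\ge0}\big[H(P^*,g*P)+\ip{G,g*F-P^*}\big]-C_0\theta\ip{D,g*F}.
\]
This is $-\infty$ unless $G\le1$, so fix a test with $G\le1$. Then $|A|\le1+D/4$ and $G\ge-1-D/2$. For a scalar $G<1$, the infimum of $(\sqrt{p^*}-\sqrt p)^2-Gp^*$ over $p^*\ge0$ is $-p\big(G+G^2/(1-G)\big)$. Also $G^2/(1-G)\ge(-G-1)_++G_\circ^2/12$, where $G_\circ=G\cdot1[G\ge-2]$. The resulting upper bound on the infimum holds for $G=1$ too. So it suffices to bound
\begin{equation}\label{eq:obj}
\ip{g*G,F-P}-\ip{(-G-1)_++G_\circ^2/12,\ g*P}-C_0\theta\ip{D,g*F}.
\end{equation}
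We do this by finding a test close to $g*G$. Put
\[
\omega=\min(1,\theta D+\theta^2A^2),\qquad\zeta=g*\omega+(\nabla\sqrt g)^2 .
\]

\noindent\textbf{Step 1 (Bounded vectors).}
Let $D_\pm\le2D$ be the Euclidean matrices of the vectors $x_i\pm y_i$, so that $G-A=(D_--D_+)/8$. Let $\Gamma$ be as in Fact 2, let $\Gamma_\pm=1/(1+\theta D_\pm)$, and let $\chi=|\Gamma|^2\Gamma_+\Gamma_-$. Then $0\le\chi\le1$ and $1-\chi=O(\omega)$. We have $\operatorname{Im}\Gamma=2\theta A|\Gamma|^2$ and $\Gamma_+-\Gamma_-=8\theta(G-A)\Gamma_+\Gamma_-$. Hence
\[
\theta G\chi=\tfrac12\operatorname{Im}(\Gamma\Gamma_+\Gamma_-)+\tfrac18\,\Gamma\bar\Gamma\Gamma_+-\tfrac18\,\Gamma\bar\Gamma\Gamma_- .
\]
Each of the three products is a kernel. Its unit vectors are tensor products, so their squared distances are $O(\omega)$. Passing to real coordinates and taking a direct sum, we obtain real vectors $a_i,b_i$ of norm at most $1$ with
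\[
\theta G_{ij}\chi_{ij}=\ip{a_i,b_j},\qquad |a_i-a_j|^2+|b_i-b_j|^2=O(\omega_{ij}).
\]

\noindent\textbf{Step 2 (The row weights).}
Let $\gamma(t)$ be a curve of unit vectors in a Hilbert space with $\ip{\gamma(s),\gamma(t)}=e^{-(s-t)^2}$. It has speed $\sqrt2$. Put $\alpha_i=\sqrt{g_i}\,\gamma(\ln g_i-\frac14)$ and $\beta_i=\sqrt{g_i}\,\gamma(\ln g_i)$, both zero if $g_i=0$. These are $3$-Lipschitz functions of $\sqrt{g_i}$. Define
\[
\mu_{ij}=e^{1/16}\ip{\alpha_i,\beta_j}=g_i\,e^{-\ln^2(g_i/g_j)},
\]
which is zero if $g_ig_j=0$. Then $0\le\mu_{ij}\le g_i$ and $g_i-\mu_{ij}=O((\sqrt{g_i}-\sqrt{g_j})^2)$.

The matrix $\theta G\chi\mu$ has entries $e^{1/16}\ip{a_i\otimes\alpha_i,\,b_j\otimes\beta_j}$ and zero diagonal. It is therefore the first matrix of a test whose second matrix is $O(\zeta)$. Since $\zeta\le10$,
\[
\ip{G\chi\mu,F-P}\le O\big(\ip{\zeta,F}+\xi/\theta\big).
\]
The remaining multiplier $\rho_{ij}=g_i-\chi_{ij}\mu_{ij}$ lies in $[0,g_i]$ and is $O(\zeta_{ij})$. We have $\rho G\le\rho$ and $-\rho G\le\rho+g*(-G-1)_+$. So~\eqref{eq:obj} is at most
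\begin{equation}\label{eq:obj2}
O\big(\ip{\zeta,F+P}+\xi/\theta\big)-\ip{G_\circ^2,g*P}/12-C_0\theta\ip{D,g*F}.
\end{equation}

\noindent\textbf{Step 3 (Conclusion).}
Let $\zeta_0=g*\min(1,\theta D)+(\nabla\sqrt g)^2$. Both $\zeta$ and $\zeta_0$ are within constant factors of bounded Euclidean matrices. To see this, multiply the unit vectors of $\Gamma$, or of $1/(1+\theta D)$, by $\sqrt{g_i}$.

Where $D\ge1$ we have $|A|\le2D$. Where $D<1$ we have $G=G_\circ$ and $A^2\le2G_\circ^2+D$. Hence $\zeta=O(\zeta_0+\theta^2\,g*G_\circ^2)$. Applying~\eqref{eq:euclid} twice,
\[
\ip{\zeta,F+P}=O\big(\ip{\zeta,P}+\xi\big)=O\big(\ip{\zeta_0,F}+\theta^2\ip{G_\circ^2,g*P}+\xi\big).
\]
Finally, $\ip{\zeta_0,F}\le\theta\ip{D,g*F}+\En_F(\sqrt g)$. None of the implied constants depends on $C_0$. For large $C_0$ and $\theta\le1/C_0$, the two negative terms in~\eqref{eq:obj2} absorb the corresponding positive ones. This proves~\eqref{eq:strong}.
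\end{proof}

\subsection*{Proof of Lemma~\ref{lem:refine}}

\begin{proof}
Let $\eta=1/B=\delta\theta$, $\tau=T^{-4}$ and $F=v*Q$. The total mass of $F$ is at most $N$.

\medskip\noindent\textbf{Step 1 (A small net of tests).}
Let $\mathcal T$ be the set of tests with $|G|\le2B$ and $\tau\le D_{ij}\le(1+11\eta)B$ for $i\ne j$. We construct $\mathcal N\subseteq\mathcal T$, with $\log|\mathcal N|\lesssim NB^2$, such that each $(G,D)\in\mathcal T$ has some $(G',D')\in\mathcal N$ with $|G-G'|\le\eta D$ and $|D-D'|\le\eta D$. It suffices to encode each test in $\lesssim NB^2$ bits from which $G$ and $D$ can be recovered to within $\eta D/4$. We then keep one test for each code.

The metric $\sqrt D$ has a spanner with $O(N)$ edges and stretch $t=O(\log N)$~\cite{ADDJS93}. Put $\eta'=\eta/(32t^2)$. By the Johnson--Lindenstrauss lemma~\cite{JL84}, there is a linear map into dimension $O(\eta'^{-2}\log N)$ that preserves every inner product among the vectors $x_i-x_j$ and $y_i-y_j$, up to $\eta'$ times the product of the two norms. Record the spanner, the values of $G$ on its edges in both directions, and the images of all $x_i-x_1$ and $y_i-y_1$.

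These data determine $D$ to within $\eta'D$. Given $i$ and $j$, the decoder can therefore find a spanner path $i=i_0,\dots,i_r=j$ of length at most $2t\sqrt{D_{ij}}$. Along it,
\[
G_{ij}=\sum_{s<r}G_{i_si_{s+1}}+\sum_{s<r}\ip{x_i-x_{i_s},\,y_{i_{s+1}}-y_{i_s}}.
\]
The first sum is recorded. The second is known to within $4t^2\eta'D_{ij}=\eta D_{ij}/8$. Since $D_{ij}\ge\tau$, it is enough to record each number with $O(\log T)$ bits.

\medskip\noindent\textbf{Step 2 (The menu).}
A $\theta$-approximation of $F$ has mass at most $2N$. So if $P$ has mass above $6N$, then $E\ge N\ge\err_\theta(F,0)$, and we replace $P$ by $0$. In either case, add $\tau$ to every off-diagonal entry of $P$.

Let $\KL(P^*\|P)=\sum_{i\ne j}\big(P^*\ln(P^*/P)-P^*+P\big)_{ij}$. This is at least $H(P^*,P)$, and it is at most $O(\log T)\,H(P^*,P)$ when $P^*/P\le T^{O(1)}$. Let $h_0$ be the minimum of $\KL(\cdot\|P)$ over the $\theta$-approximations of $F$, attained at $P_0$. Then $h_0\lesssim E+1/T$ and $h_0\lesssim N$.

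For a test $(G,D)$ define
\[
U=G-2\theta D,\qquad c=\ip{e^G-1,P},\qquad S_{ij}=v_iU_{ij}-c/N,\qquad P^S=Pe^G,
\]
where $S$ is defined on the diagonal too. The \emph{value} of the test is $a=\ip{S,Q}=\ip{U,F}-c$. The menu consists of the zero test and those tests in $\mathcal N$ with $|c|\le4BN$. It does not depend on $Q$. Its items have $|U|\le3B$ and $\|S\|_\infty\le7B$.

For every flow $P^*$,
\begin{equation}\label{eq:kl}
\ip{G,P^*}-c=\KL(P^*\|P)-\KL(P^*\|P^S).
\end{equation}
Taking $P^*=P_0$ shows that every test satisfies
\begin{equation}\label{eq:basic}
a+\theta\ip{D,F}+\KL(P_0\|P^S)\le h_0 .
\end{equation}
This proves (i).

\medskip\noindent\textbf{Step 3 (The menu has a nearly optimal test).}
Let $h\le h_0$ be the supremum of the values of tests with $\|D\|_\infty\le B$. Take such a test with value at least $\max(0,h-\tau)$. By~\eqref{eq:basic}, $\ip{D,F}\le h_0/\theta$. Its value is nonnegative, so the largest entry $G_{\max}$ of $G$ satisfies $\tau e^{G_{\max}}\le NG_{\max}+7N$. Thus $G_{\max}=O(\log T)$. Since $G+G^\top\ge-D/2$, we get $|G|\le B$.

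By adding coordinates to $x$ in which $y$ is zero, increase $D$ by $\tau$ off the diagonal. By Fact 1, there is then a test $(G-2\eta D,D_1)$ with $D\le D_1\le(1+10\eta)D$. It lies in $\mathcal T$. Its representative $(G',D')\in\mathcal N$ satisfies $G-4\eta D\le G'\le G$ and $D'\le(1+12\eta)D$. So its value is at least
\begin{equation}\label{eq:near}
h-O\big(\eta\ip{D,F}+N\tau\big)\ge h-O(\delta h_0+1/T).
\end{equation}
This value is $\lesssim N$ in absolute value, so the representative has $|c|\le4BN$ and belongs to the menu.

\medskip\noindent\textbf{Step 4 (Proof of (ii)).}
Apply Fact 3 to
\[
\KL(P^*\|P)+B\xi+\ip{G,F-P^*}-2\theta\ip{D,F}-\xi\|D\|_\infty,
\]
minimized over $P^*\ge0$ and $\xi\ge0$, and maximized over tests. We obtain a $(2\theta,\xi)$-approximation $P^*$ of $F$ with $\KL(P^*\|P)+B\xi=h$. By~\eqref{eq:kl}, every menu item has
\[
a\le\ip{G,P^*}-c+\xi\|D\|_\infty\le(1+11\eta)h-\KL(P^*\|P^S).
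\]
Comparing with~\eqref{eq:near} gives $H(P^*,P^S)\le u+O(\delta h_0+1/T)$. By~\eqref{eq:strong} with $g=\one$, we also have $\err_{2C_0\theta}(F,P^*)=O(\xi/\theta)=O(\delta h_0)$. The triangle inequality for $\sqrt H$ gives (ii).

\medskip\noindent\textbf{Step 5 (Proof of (iii)).}
Let $Y=h_0+u$. The zero test is on the menu, so $a\ge-u$. By~\eqref{eq:basic}, each of $|a|$, $\theta\ip{D,F}$ and $\KL(P_0\|P^S)$ is at most $Y$. So is $\KL(P_0\|P)=h_0$.

On the support of $P_0$ we have $G=\ln(P^S/P_0)-\ln(P/P_0)$. Since $e^t-1-t\ge\min(t^2,1)/3$, it follows that $\ip{\min(G^2,1),P_0}=O(Y)$.

Let $\omega=\min(1,D+A^2)$. By Fact 2, $\omega$ is within constant factors of a Euclidean matrix. Also $U^2=O(B^2\omega)$ and $\omega=O(D+\min(G^2,1))$. Applying~\eqref{eq:euclid} twice,
\[
\ip{U^2,F}=O\big(B^2\ip{\omega,P_0}\big)=O\big(B^2(\ip{D,F}+Y)\big)=O(B^3Y).
\]
Finally, $c^2\le2a^2+2N\ip{U^2,F}$ and $a^2\le7BN|a|$. Since $v\le\one$,
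\[
\ip{S^2,Q}\le2\ip{U^2,F}+2c^2/N=O(B^3Y),
\]
which proves (iii).
\end{proof}

\end{document}
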